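\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,bm,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Phase Retrieval from Adversarial Streams via\\One-Sided Incremental Truncated Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phase retrieval asks for an $n$-dimensional vector given quadratic measurements of it. Incremental algorithms are known to converge linearly when the measurement used at each iteration is a uniform draw from $O(n)$ Gaussian ones. We show that it is enough for this to happen with probability $p$. The rest of the time, the sensing vector may be chosen by an adversary who knows the signal and all earlier measurements. For fixed $p$, our algorithm reads the stream once and stores $O(n)$ numbers, initialization included. After $O(n\log n)$ iterations, its mean squared error decays at the rate $1-\Omega(p/n)$ per iteration. The random vectors need not be Gaussian either: any isotropic law with slightly more than two moments is allowed, provided that the population version of PhaseLift is stable. The guarantee is uniform over real or complex signals and extends to noisy measurements.
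\end{abstract}

\section{Introduction}

Fix $\F\in\{\mathbb{R},\mathbb{C}\}$ and $n\ge2$. The task in phase retrieval is to find a signal $\bx\in\F^n$ from sensing vectors $\ba_i\in\F^n$ and the values
\begin{equation}\label{eq:model}
y_i=|\ba_i^*\bx|^2,\quad 1\le i\le m.
\end{equation}
The sensing vectors occupy at least $n^2$ numbers, so for large problems one prefers an \emph{incremental} algorithm, which looks at one measurement at a time. Kolte and \"Ozg\"ur \cite{KO} proposed such an algorithm, Incremental Truncated Wirtinger Flow (ITWF). Their main theorem concerns $m\ge c_0n$ real Gaussian vectors, a spectral initialization computed from the whole data set, and indices drawn uniformly and independently. It bounds the mean squared error after $t$ iterations by $\nu(1-\rho/n)^t\|\bx\|^2$, for constants $\nu,\rho\in(0,1)$.

This requires control over both the sensing vectors and the way in which they arrive. An algorithm that cannot store its input may have neither. Vectors can be repeated, correlated, or drawn from a law that drifts with time. Such measurements are correct and should do no harm, yet they can mislead both stages of ITWF (Example~3). Convex programming is immune to them, but the usual solvers keep the data and revisit it.

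In this paper we replace uniform sampling by a much weaker condition. Given the past, the next measurement is a uniform draw from \eqref{eq:model} with probability at least $p$. Otherwise it is \emph{any} correct measurement of $\bx$, and the algorithm is not told which case occurred. The inserted vectors need not come from a fixed set or a fixed law, and they obey no bound on their norms or their covariance. Our main contribution is an algorithm, One-Sided Incremental Truncated Flow (OITF), that converges at the rate $1-\rho p/n$ on every such stream. It makes a single pass, and its memory is linear in $n$ up to logarithmic factors that disappear when $p$ is constant. We also replace the Gaussian law by two general conditions, (A1) and (A2) below, and keep the sample complexity $m=O(n)$.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|c|c|c|c}
\hline
Algorithm & Sensing law & Input & Sample size & Iterations\\
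\hline
ITWF \cite{KO} & Gaussian & uniform draws & $O(n)$ & spectral $+\ O(n\log\frac1\epsilon)$\\
\hline
Kaczmarz \cite{JG,TV1} & spherical & uniform draws & $O(n)$ & spectral $+\ O(n\log\frac1\epsilon)$\\
\hline
Online SGD \cite{TV2} & spherical & fresh i.i.d. & $O(n\log n)$ & $O(n\log\frac n\epsilon)$\\
\hline
This paper & (A1), (A2) & any $p$-stream & $O(n)$ & $O\big(\frac np(\log n\log\frac2p+\log\frac1\epsilon)\big)$\\
\hline
\end{tabular}
\caption{Incremental algorithms, for relative error $\epsilon$ and constant failure probability}
\end{table}

Table~1 compares the guarantees. To our knowledge, no algorithm with $o(n^2)$ memory was known to tolerate such streams, even for Gaussian vectors and $p=1/2$. For $p=1$, we know of no earlier incremental algorithm that works under (A1) and (A2) alone.

\subsection{Related Work}

ITWF is derived from Truncated Wirtinger Flow \cite{CC}, and other incremental versions appear in \cite{ZZLC,WGC}. Tan and Vershynin \cite{TV1} pointed out that a one-step contraction valid only near $\bx$ cannot simply be iterated, since the iterates may leave that neighborhood. The remark applies to the argument in \cite{KO} as well. The works \cite{JG,TV1} handle this with stopping times, whereas our drift estimate holds at every distance from $\bx$. Online SGD with fresh samples needs no initialization \cite{TV2}, and stochastic subgradient methods with decaying steps converge locally at a linear rate \cite{DDC}. All these analyses sample from one fixed, well-behaved law.

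For non-Gaussian vectors, there are guarantees for the prox-linear method \cite{DR}, landscape results for overparametrized losses \cite{McR}, and heavy-tailed guarantees \cite{HL} for PhaseLift \cite{CSV,CL}. Ding and Wang \cite{DW} show that sharpness of the lifted problem gives linear convergence of a method on $n\times n$ matrices. Our condition (A2) is a one-sided population form of their sharpness. Adversaries who add correct data have been studied for matrix completion \cite{CG}, sparse recovery \cite{KLLST} and matrix sensing \cite{GC}. Those algorithms repeatedly reweight a stored data set, which a single pass does not allow. Outlier-robust methods such as \cite{DB} accept wrong values, but only in a small fraction of a stored sample.

Several of our tools are borrowed. Relaxing the equations to slabs and moving along an anchor is the idea of PhaseMax \cite{BR,GS}, and enforcing one random constraint per step follows \cite{Ned}. The initialization is a form of online boosting \cite{FS,BKL}, with Oja's rule \cite{Oja} as the weak learner. Oja's rule with a fixed step can fail on a sequence chosen in advance \cite{LinReg}, and \cite{OnlinePCA} showed that drawing the step at random repairs this. The variant we need, Lemma~\ref{lem:oja}, is a short consequence of an inequality of Sutter, Berta and Tomamichel \cite{SBT}, and we do not count it as a contribution.

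\section{Main Idea}

We recall ITWF and then describe OITF. Throughout, $j=\sqrt{-1}$, $\sgn(c)=c/|c|$ with $\sgn(0)=0$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\dist(\bz,\bx)=\min_{|c|=1}\|\bz-c\bx\|$.

\subsection{Incremental Truncated Wirtinger Flow}

ITWF starts from the leading eigenvector of a truncated version of $\sum_iy_i\ba_i\ba_i^*$. On receiving $(\ba,y)$, it performs
\begin{equation}\label{eq:itwf}
\bz\leftarrow\bz-\mu_0\,\frac{2(|\ba^*\bz|^2-y)}{\bz^*\ba}\,\ba,\qquad \mu_0\asymp 1/n,
\end{equation}
unless $|\ba^*\bz|/\|\bz\|$ or $y$ has an atypical size. When $|\ba^*\bz|^2<y$, this step increases $|\ba^*\bz|$ and trusts its current phase. That is right on average for random vectors, but an adversary can make it wrong every time.

\subsection{One-Sided Incremental Truncated Flow}

OITF enforces only the inequalities $|\ba^*\bz|^2\le y$. These are convex and are satisfied by $\bx$, whoever chose $\ba$. Each incoming pair is first normalized. If $\|\ba\|^2>n$, it is replaced by $(c\ba,c^2y)$ with $c=\sqrt n/\|\ba\|$, and a negative $y$ is replaced by $0$.

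The algorithm uses constants $\beta,B,\varepsilon,\gamma,\kappa,\mu,\Lambda$ and, for a failure probability $\delta$, parameters
\[
\lambda_0\asymp p,\qquad N\asymp\log\tfrac2p,\qquad J\asymp\log\tfrac2\delta,\qquad L\asymp\frac{Nn\log n+J}{p},\qquad T\asymp\frac np.
\]
Their values are given in the Appendix.

\medskip\noindent(1) Initialization by a cascade

A \emph{cascade} is attached to a guess $R$ for $\|\bx\|$ and has $N$ levels. Level $k$ holds a unit vector $\bw_k\in\mathbb{C}^n$, even when $\F=\mathbb R$, which is initially uniform on the sphere. It also holds a real number $\xi_k$, drawn once from the density $\frac\pi2(1+\cosh\pi\xi)^{-1}$. All these draws are independent.

A measurement with $y>BR^2$ is ignored. Any other measurement gets the weight $\lambda=\lambda_0$ and visits the levels $k=1,\dots,N$ in turn. At level $k$ we perform, in this order,
\begin{equation}\label{eq:cascade}
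\begin{aligned}
g&\leftarrow\min\{|\ba^*\bw_k|^2,B\}-y/R^2-\beta/2,\\
\bw_k&\leftarrow\exp\Big(-(1+j\xi_k)\frac{\varepsilon\lambda}{2n}\ba\ba^*\Big)\bw_k,\ \text{ rescaled to unit norm},\\
\lambda&\leftarrow\lambda e^{\gamma g}.
\end{aligned}
\end{equation}
As soon as $\lambda>1$, we count an \emph{overflow} and discard the measurement. The exponential is a rank-one perturbation of the identity, so each level costs $O(n)$. A cascade with few overflows supplies a scale $R$ and a unit \emph{anchor} $\bv$.

\medskip\noindent(2) One-sided truncated steps

Given $R$, $\bv$ and a truncation level $r>0$, the update is
\begin{equation}\label{eq:update}
\bz\leftarrow\Pi\Big(\bz-\frac{d}{2n}\sgn(\ba^*\bz)\,\ba\Big)+\frac{\mu pr}{n}\,\bv,
\qquad d=\min\big\{r,\,(|\ba^*\bz|-\hat b)_+\big\}.
\end{equation}
Here $\hat b=\max\{\sqrt y,\kappa R/2\}$, and $\Pi\bz=\bz-j\Im(\bv^*\bz)\bv$ fixes the global phase. The measurement can only pull $|\ba^*\bz|$ down, and the term along $\bv$ keeps the iterate from shrinking. The level $r$ is adjusted according to how far the iterate moves.

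\begin{algorithm}[t]
\DontPrintSemicolon
\KwData{A stream of measurements; $p$, $\delta$; a noise bound $\sigma$ ($\sigma=0$ without noise)}
\KwResult{$\bz^{(t)}$, the value of $\bz$ after $t$ measurements}
\textbf{Stage I} (initialization):\;
(a) Read $\lceil J/p\rceil$ measurements. Keep as guesses those $R>0$ with $R^2\in(1+\varepsilon)^{\mathbb Z}$ for which all the values read satisfy $y\le4nR^2$, and at least one satisfies $\beta R^2/4\le y\le2BR^2$.\;
(b) For each guess, run $J$ independent cascades on the next $L$ measurements. In each cascade, record the vector $\bw_k$, before its update, at $J$ independent uniform pairs (time, level).\;
(c) Among cascades with at most $4\lambda_0L$ overflows, select the first with the largest $R$. Among its recorded vectors, let $\bw$ be the center of the smallest $\dist$-ball containing more than half of them.\;
(d) If $\F=\mathbb C$, set $\bv=\bw$. If $\F=\mathbb R$, let $\bv$ be the longer of $\Re\bw$ and $\Im\bw$, normalized. (If no cascade qualifies, $R$ and $\bv$ are arbitrary.)\;
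\textbf{Stage II}:\;
Set $\bz=R\bv$, $r_{\min}=2\sigma/(pR)$ and $r=\max\{R,r_{\min}\}$.\;
\For{each epoch of $T$ measurements}{
Apply \eqref{eq:update} to each measurement.\;
If $\bz$ ends at distance at least $6\Lambda r$ from where it began the epoch, set $r\leftarrow2r$. Otherwise set $r\leftarrow\max\{r/2,r_{\min}\}$.\;
}
\caption{One-Sided Incremental Truncated Flow}\label{algo}
\end{algorithm}

\section{Main Results and Discussion}

Fix $q>2$, $K\ge1$ and $\alpha\in(0,1]$. All constants below depend only on these three numbers. The vectors $\ba_1,\dots,\ba_m$ are independent copies of a random vector $\ba\in\F^n$ with
\begin{equation}\tag{A1}
\E|\ba^*\bz|^q\le K^q\quad\text{for all unit }\bz\in\F^n.
\end{equation}
We call $\bx\ne0$ \emph{identifiable} if $\hat{\bx}=\bx/\|\bx\|$ satisfies
\begin{equation}\tag{A2}
\E\big(\ba^*M\ba-|\ba^*\hat{\bx}|^2\big)_+\ge\alpha\|M-\hat{\bx}\hat{\bx}^*\|\quad\text{for all }M\in\F^{n\times n}\text{ with }M\succeq0,\ \tr M=1.
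\end{equation}
If $\E\ba\ba^*=I$, the left side equals $\frac12\E|\ba^*M\ba-|\ba^*\hat{\bx}|^2|$. In that case (A2) says exactly that the population $\ell_1$ loss of PhaseLift, with known trace, grows linearly away from the truth. For Gaussian vectors every signal is identifiable (Example~1).

Now fix $\bx$ and the pairs $(\ba_i,y_i)$. The algorithm receives a random sequence $(\tilde{\ba}_t,\tilde y_t)_{t\ge1}$. Let $\mathcal F_t$ be generated by its first $t$ terms and all of the algorithm's random choices. We call the sequence a \emph{$p$-stream} if the part read in Stage~I is independent of those choices, and
\begin{equation}\label{eq:stream}
\E\big[f(\tilde{\ba}_t,\tilde y_t)\mid\mathcal F_{t-1}\big]\ge\frac pm\sum_{i=1}^mf(\ba_i,y_i)\quad\text{for all $t$ and all measurable }f\ge0.
\end{equation}
Thus the adversary knows $\bx$, the data and the past of the stream. During Stage~II it may also see the entire state of the algorithm. The stream is \emph{noiseless} if $\tilde y_t=|\tilde{\ba}_t^*\bx|^2$ for all $t$.

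\begin{theorem}\label{thm:1}
Assume \emph{(A1)}. There are constants $C,c_0,c_1>0$ and $0<\rho<1$ such that, if $m\ge c_0n$, the following holds with probability at least $1-2e^{-c_1m}$ over $\{\ba_i\}_{i=1}^m$. For every identifiable $\bx$, every $p\in(0,1]$ and $\delta\in(0,1)$, and every noiseless $p$-stream, there is an event $\mathcal S$, determined by Stage~I, with $\PP(\mathcal S)\ge1-\delta$ and
\begin{equation}\label{eq:thm1}
\E\big[\dist^2(\bz^{(t)},\bx)\mid\mathcal S\big]\le\Big(1-\frac{\rho p}{n}\Big)^{t-t_0}\|\bx\|^2\quad\text{for all }t\ge t_0,
\end{equation}
where
\[
t_0=\Big\lceil\frac Cp\Big(n\log n\,\log\frac2p+\log\frac2\delta\Big)\Big\rceil.
\]
Algorithm~\ref{algo} reads each term of the stream once. Its memory and its arithmetic cost per term are $O(n)$ in Stage~II, and $O\big(n\log\frac2p\,\min\{\frac1p,\log n\}\log^3\frac2\delta\big)$ in Stage~I.
\end{theorem}

The probability of $\mathcal S$ and the expectation in \eqref{eq:thm1} are over the stream and the algorithm, with the data held fixed. No trajectory of Stage~II is excluded from the expectation. A $p$-stream is also a $p'$-stream for $p'\le p$, so the algorithm needs only a lower bound on $p$.

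The setting of \cite{KO} is the case of real Gaussian vectors and $p=1$. There, Theorem~\ref{thm:1} gives the same order of sample complexity and of rate. The exact eigenvector computation is replaced by $O(n\log n)$ incremental steps, at the price of the failure probability $\delta$.

For noisy streams, write $\eta_t=\tilde y_t-|\tilde{\ba}_t^*\bx|^2$. The values $y_i$ in \eqref{eq:stream} may now be noisy too, and the noise may be adversarial.

\begin{theorem}\label{thm:2}
On the event for $\{\ba_i\}$ in Theorem~\ref{thm:1}, consider an identifiable $\bx$ and a $p$-stream with $|\eta_t|\le\varepsilon\|\bx\|^2$ and $\E[|\eta_t|\mid\mathcal F_{t-1}]\le\sigma$ for all $t$. Then there is an event $\mathcal S$, determined by Stage~I, with $\PP(\mathcal S)\ge1-\delta$ and
\[
\E\big[\dist^2(\bz^{(t)},\bx)\mid\mathcal S\big]\le\frac{C\sigma^2}{p^2\|\bx\|^2}+\Big(1-\frac{\rho p}{n}\Big)^{t-t_0}\|\bx\|^2\quad\text{for all }t\ge t_0.
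\]
\end{theorem}

For uniform sampling from data with noise vector $\bm\eta$, one can take $\sigma=\|\bm\eta\|_1/m$. The error floor is then of order $\|\bm\eta\|_1^2/(m^2\|\bx\|^2)$, which is at most the floor $\|\bm\eta\|^2/(m\|\bx\|^2)$ of \cite{KO}. Unlike ITWF, however, our algorithm must be given $\sigma$.

\subsection{Intuition}

Take $R=\|\bx\|=1$. Each level of a cascade looks for a unit vector $\bw$ such that $|\ba^*\bw|^2$ is at most about $y$ on weighted average. Such a vector exists for any weights, namely $\bx$. One level achieves little, because the adversary can dominate the average. But a measurement violated at one level gains weight at the next, while the total weight barely grows. After $O(\log\frac2p)$ levels, the matrix $M=\frac1N\sum_k\bw_k\bw_k^*$ nearly satisfies a truncated form of $\ba^*M\ba\le y$, except at a fraction of times much smaller than $p$. By (A2) and \eqref{eq:stream}, this forces $M\approx\bx\bx^*$ at most times.

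Information flows only from lower levels to higher ones. The weights seen by level $k$ therefore do not depend on its own random choices. A guarantee for sequences fixed in advance is then enough at every level, although the cascade as a whole adapts to the stream.

In Stage~II, a correct measurement never pulls the iterate away from $\bx$. Suppose that $\bh=\bz-\bx$ is much longer than $r$. If $\bh$ points against $\bv$, the push along $\bv$ shortens it. If not, a constant fraction of the random measurements is violated, and those shorten it. The iterate therefore moves far in an epoch when $r$ is much smaller than the error, and not when $r$ is large. This lets $r$ follow the error and recover from unlucky epochs, which is why \eqref{eq:thm1} holds for all $t$.

\section{Examples}

The examples in this section are analytical.

\subsection{Example 1: Sensing vectors}

For unit $\bx$, the matrix $\Delta=M-\bx\bx^*$ in (A2) has trace zero and at most one negative eigenvalue. Hence its positive eigenvalues sum to $\|\Delta\|$, and (A1) with Minkowski's inequality gives
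\begin{equation}\label{eq:mom}
\big(\E|\ba^*\Delta\ba|^{q/2}\big)^{2/q}\le2K^2\|\Delta\|.
\end{equation}
In the following cases every signal is identifiable, with constants independent of $n$.

\emph{Real or circular complex centered Gaussian vectors, with covariance eigenvalues in $[1,Q]$.} By Ostrowski's theorem on congruences, $\ba^*\Delta\ba$ has the law of $Y-c|g|^2$ with $0\le c\le Q\|\Delta\|$. Here $g$ is standard Gaussian, and $Y$ is an independent nonnegative combination of squared Gaussians with $\E Y\ge\|\Delta\|$. Since $\E Y^2\le3(\E Y)^2$, the Paley--Zygmund inequality gives $\PP(Y\ge\|\Delta\|/2)\ge1/12$. So (A2) holds with $\alpha=\PP(|g|^2\le1/(4Q))/48$.

\emph{Isotropic vectors satisfying (A1) with $q>4$, and $\E(\ba^*\Delta\ba)^2\ge c\|\Delta\|^2$ for traceless Hermitian $\Delta$.} Interpolating $L^2$ between $L^1$ and $L^{q/2}$ and using \eqref{eq:mom} gives $\E|\ba^*\Delta\ba|\ge c'\|\Delta\|$, hence (A2). This covers real i.i.d.\ entries with mean zero, variance one, a finite $q$th moment, and fourth moment $m_4>1$. Indeed, (A1) is Rosenthal's inequality, and $\E(\ba^T\Delta\ba)^2=2\sum_{k\ne l}\Delta_{kl}^2+(m_4-1)\sum_k\Delta_{kk}^2$. It also covers every complex projective $3$-design scaled to norm $\sqrt n$, for which $\E|\ba^*\bz|^6\le6$ and $\E(\ba^*\Delta\ba)^2=\frac n{n+1}\|\Delta\|_F^2$.

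\subsection{Example 2: Streams}

Condition \eqref{eq:stream} holds if the indices follow any process, Markov or not, whose conditional probabilities are all at least $p/m$. It holds with $p=m/m'$ for uniform sampling from any set of $m'$ correct measurements that contains the random ones. Fresh samples are covered as well, by reading the average in \eqref{eq:stream} as an expectation over $\ba$. The proofs are unchanged, except that the concentration step in Lemma~\ref{lem:unif} is not needed.

\subsection{Example 3: Effect of insertions on ITWF}

Let $\|\bx\|=1$, and append to $m\ge c_0n$ real standard Gaussian vectors $k$ copies of $\ba=\bx+\sqrt{n-1}\,\bu$, where $\bu\perp\bx$ is a unit vector. The initialization of \cite{KO} keeps values up to nine times the mean. With high probability its matrix is therefore proportional to $Y+k\ba\ba^T$, with $0\preceq Y\preceq36mI$. The leading unit eigenvector $\bw$ satisfies $(\ba^T\bw)^2/n\ge1-36m/(kn)$, so
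\[
|\bx^T\bw|\le n^{-1/2}+6\sqrt{m/(kn)}.
\]
When $m=O(n)$, a constant number of insertions makes $\bw$ almost orthogonal to $\bx$.

For the second stage, let $\bz$ be a unit vector whose angle with $\bx$ has sine at least $3/\sqrt n$. There is an $\ba$ with $\|\ba\|^2\le n$, $\ba^T\bz=1$ and $\ba^T\bx=-2$. It passes both truncation tests of \cite{KO}, and \eqref{eq:itwf} increases $\|\bz-\bx\|^2$ by at least $36\mu_0$. A random measurement decreases it by only $O(\mu_0\|\bz-\bx\|^2)$ on average.

\subsection{Example 4: Dependence on $p$}

Suppose that the stream shows $(\bm0,0)$ with probability $1-p$. Then $t$ terms contain $pt$ informative measurements on average, and fewer than $n$ of these leave $\bx$ undetermined along a line. So any algorithm needs $\Omega(n/p)$ terms, and $t_0$ is optimal up to logarithmic factors for fixed $\delta$.

\section{Remarks and Future Directions}

Our guarantees concern OITF and not the update \eqref{eq:itwf}. The constants produced by the proofs are very conservative, and we have not tested the method numerically.

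Two questions about the adversary remain open. Can Stage~I withstand one who sees the algorithm's random choices? Can \eqref{eq:stream} be replaced by a bound on the total number of insertions, placed at arbitrary times?

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:1}}

We begin with two reductions and the list of constants. We take $\|\bx\|=1$. Rescaling $\bx$ only shifts the geometric grid of guesses, whose position is never used.

We also assume that every sensing vector has $\|\ba\|^2\le n$ and that every value is nonnegative. The normalization performed by the algorithm preserves (A1) and \eqref{eq:stream}, and does not increase the noise. It preserves (A2) with a smaller constant. Indeed, $\PP(\|\ba\|^2>Dn)\le K^2/D$, so by \eqref{eq:mom} and H\"older's inequality this event contributes at most $2K^2(K^2/D)^{1-2/q}\|\Delta\|$ to the left side of (A2). For a large constant $D$ this is at most $\alpha\|\Delta\|/2$. The normalized vector thus satisfies (A2) with $\alpha/(2D)$, which we rename $\alpha$.

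Let $c_\circ=\alpha^2/(4K^2)$, and let $\kappa$ be given by Lemma~\ref{lem:local}. With $B(\cdot)$ as in Lemma~\ref{lem:unif}, set
\[
\theta=\min\Big\{\frac{\kappa^2}{24^2},\frac{c_\circ}{8K^2}\Big\},\quad
\beta=\frac{\alpha\theta}{6},\quad B=B(\beta),\quad
\varepsilon=\frac{\beta}{12BK^2},\quad\gamma=\frac{\varepsilon}{4B^2},
\]
\[
\lambda_0=\frac{p\beta}{80B},\quad
N=\Big\lfloor\frac{4\log(1/\lambda_0)}{\gamma\beta}\Big\rfloor+1,\quad
J=\Big\lceil C_0\log\frac2\delta\Big\rceil,\quad
L=\Big\lceil\frac{Nn(1+\log n)+J}{\lambda_0}\Big\rceil,
\]
where $C_0$ is a large constant. For Stage~II, set
\[
\mu=\frac{\kappa^2}{256},\quad c_2=\frac{\mu\kappa}{16},\quad U_0=\frac{96}{\mu\kappa^2},\quad C_1=e^{U_0}\Big(1+\frac7{\kappa c_2}\Big),\quad C_2=C_1+e.
\]
Choose $\Lambda\ge3$ with $16C_2(1+\Lambda)^3e^{-\Lambda}\le1$, and put $T=\lceil7\Lambda n/(c_2p)\rceil$ and $\rho=c_2/(32\Lambda)$.

We work on the event that the conclusions of Lemma~\ref{lem:unif} (for this $\beta$) and Lemma~\ref{lem:local} hold. It has probability at least $1-2e^{-c_1m}$ and does not depend on $\bx$ or on the stream. The two propositions below allow noise as in Theorem~\ref{thm:2}. For Theorem~\ref{thm:1} we use them with $\sigma=0$.

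Stage~I reads $t_1=\lceil J/p\rceil+L$ measurements. Let $\mathcal S\in\mathcal F_{t_1}$ be the event in Proposition~\ref{prop:init}. By Proposition~\ref{prop:refine}, the left side of \eqref{eq:thm1} is at most $C_3(1-\rho p/n)^{t-t_1}$. For large $C$ we have $t_0\ge t_1+n\log C_3/(\rho p)$, and \eqref{eq:thm1} follows.

For the cost, each value read in step (a) produces $O(1)$ guesses. All guesses have $R^2\in[y_{\max}/(4n),4y_{\max}/\beta]$, where $y_{\max}$ is the largest value read so far. The list can therefore be maintained online, and has size $O(\min\{J/p,\log n\})$. Each guess has $J$ cascades, each holding $N+J$ vectors. This gives the stated bounds.\qed

\begin{proposition}\label{prop:init}
With probability at least $1-\delta$, Stage~I returns $R\in[1/2,2]$ and $\bv$ with $\dist(\bv,\bx)\le\kappa$.
\end{proposition}

\begin{proof}
Let $R_*$ be the grid point with $(1+\varepsilon)^{-1}<R_*^2\le1$. We bound the probabilities of four kinds of failure.

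\emph{Step 1: $R_*$ is a guess.} Lemma~\ref{lem:local} gives $\E|\ba^*\bx|^2\ge c_\circ\ge\beta$. Apply Lemma~\ref{lem:unif} to the single vector $2\bx$ and $\bu=\bx$. At least $\beta m/B$ indices have $\beta/3\le|\ba_i^*\bx|^2\le B-\beta$, and hence $\beta/4\le y_i\le B$. By \eqref{eq:stream}, step (a) sees such a value except with probability $e^{-J\beta/B}$. Every value is at most $n+\varepsilon\le2n$. Since $1/2\le R_*^2\le1$, both tests in step (a) then accept $R_*$.

\emph{Step 2: some cascade with guess $R_*$ has few overflows.} Condition on the whole Stage~I stream, which is independent of the algorithm's choices, and consider one such cascade. Let $A_k$ be the set of times at which the measurement reaches level $k$. For $t\in A_k$, let $\lambda_{t,k}\le1$ and $\lambda_{t,k+1}=\lambda_{t,k}e^{\gamma g_{t,k}}$ be its weights before and after that level. For $t\notin A_k$, put $\lambda_{t,k+1}=\lambda_{t,k}$, starting from $\lambda_{t,1}=\lambda_0$. Let $\Phi_k=\sum_t\lambda_{t,k}$. Then $\Phi_1=\lambda_0L$, and the number $V$ of overflows is at most $\Phi_{N+1}$.

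Since $|g_{t,k}|\le2B$ and $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\Phi_{k+1}-\Phi_k\le\gamma\sum_{t\in A_k}\lambda_{t,k}(g_{t,k}+\varepsilon).
\]
Condition also on the random choices of levels $1,\dots,k-1$. This fixes $A_k$ and the weights $\lambda_{t,k}$, so Lemma~\ref{lem:oja} applies to level $k$. For $t\in A_k$ we have $|\tilde{\ba}_t^*\bx|^2\le\tilde y_t/R_*^2+\varepsilon$ and $\tilde y_t/R_*^2\le B$. Therefore
\[
\E[\Phi_{k+1}-\Phi_k]\le\gamma\sum_{t\in A_k}\lambda_{t,k}\Big(\varepsilon B+3\varepsilon-\frac\beta2\Big)+\frac{2\gamma n(1+\log n)}{\varepsilon}\le n(1+\log n).
\]
Averaging over the lower levels and summing over $k$ gives $\E V\le\lambda_0L+Nn(1+\log n)\le2\lambda_0L$. So $V\le4\lambda_0L$ with probability at least $1/2$. Given the stream, the $J$ cascades are independent, and they all fail this test with probability at most $2^{-J}$.

\emph{Step 3: few overflows certify accuracy.} Now condition only on step (a), and consider any cascade with $R\ge R_*$. Let $M_t$ be the matrix $\frac1N\sum_k\bw_k\bw_k^*$ just before time $t$, or its real part if $\F=\mathbb R$. In both cases $M_t$ is admissible in (A2), and $\ba^*M_t\ba=\frac1N\sum_k|\ba^*\bw_k|^2$ for $\ba\in\F^n$. Call $t$ \emph{accurate} if $R\le2$ and $\|M_t-\bx\bx^*\|\le\theta$. At an inaccurate time,
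\begin{equation}\label{eq:inacc}
\E_{\ba}\big(\ba^*M_t\ba-|\ba^*\bx|^2/R^2\big)_+\ge3\beta.
\end{equation}
Indeed, if $\|M_t-\bx\bx^*\|>\theta$, then (A2) and $R^{-2}\le1+\varepsilon$ bound the left side below by $\alpha\theta-\varepsilon K^2\ge3\beta$. Otherwise $R>2$, and dropping the positive part and using \eqref{eq:mom} gives the lower bound $\frac34c_\circ-2K^2\theta\ge c_\circ/2\ge3\beta$.

By \eqref{eq:inacc} and Lemma~\ref{lem:unif} with $\bu=\bx/R$, at least $\beta m/B$ indices satisfy
\[
\frac1N\sum_k\min\{|\ba_i^*\bw_k|^2,B\}\ge\frac{|\ba_i^*\bx|^2}{R^2}+\beta\ge\frac{y_i}{R^2}+\frac{3\beta}4.
\]
Such a measurement is not ignored, because the left side is at most $B$. It causes an overflow, since otherwise its final weight would be at least $\lambda_0e^{\gamma N\beta/4}>1$. By \eqref{eq:stream}, the conditional probability of an overflow at an inaccurate time is thus at least $p\beta/B$.

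Let $L'$ be the number of inaccurate times. Accuracy of $t$ is $\mathcal F_{t-1}$-measurable, so successive conditioning gives $\E\exp\big(-V+\frac{p\beta}{2B}L'\big)\le1$. Since $p\beta/(16B)=5\lambda_0$,
\[
\PP\big(V\le4\lambda_0L,\ L'\ge L/8\big)\le e^{-\lambda_0L}\le e^{-J}/n.
\]
There are $O(J\log n)$ cascades. So, except with probability $O(Je^{-J})$, every cascade with $R\ge R_*$ that passes the test has $L'<L/8$.

\emph{Step 4: the anchor.} Outside the failures above, the selected cascade has $R\ge R_*$ and $L'<L/8$. In particular $R\in[1/2,2]$. At an accurate time, the average of $1-|\bx^*\bw_k|^2$ over $k$ is at most $\theta$, so at most $1/8$ of the levels have $1-|\bx^*\bw_k|^2>8\theta$. The recording positions are independent of the evolution and the selection of the cascades. Given these, each recorded vector is within distance $4\sqrt\theta$ of $\bx$ with probability at least $3/4$, independently. By Hoeffding's inequality, more than half of them are, except with probability $e^{-J/8}$.

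We finish with the usual majority argument (see \cite{HS}). The ball chosen in step (c) has radius at most $8\sqrt\theta$ and contains one of these vectors, so $\dist(\bw,\bx)\le12\sqrt\theta$. If $\F=\mathbb R$, the longer of $\Re\bw$ and $\Im\bw$ has norm at least $1/\sqrt2$, and its component orthogonal to $\bx$ has norm at most $12\sqrt\theta$. In both cases $\dist(\bv,\bx)\le24\sqrt\theta\le\kappa$. For large $C_0$, each of the four failure probabilities is at most $\delta/4$.
\end{proof}

\begin{proposition}\label{prop:refine}
If $R\in[1/2,2]$ and $\dist(\bv,\bx)\le\kappa$, then for a constant $C_3\ge1$ and all $t\ge0$,
\[
\E\big[\dist^2(\bz^{(t_1+t)},\bx)\mid\mathcal F_{t_1}\big]\le C_3\Big(1-\frac{\rho p}n\Big)^t+C_3\frac{\sigma^2}{p^2}.
\]
\end{proposition}

\begin{proof}
Fix the phase of $\bx$ so that $\bv^*\bx>0$. Then $\|\bv-\bx\|\le\kappa$. Put $\bh=\bz-\bx$, and note that $\bv^*\bh$ is always real and that $r\ge r_{\min}\ge\sigma/p$.

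\emph{Step 1: one update.} Let $(\ba,y)$ be the next measurement, with noise $\eta$. Put $b=|\ba^*\bx|$ and $\tau=4|\eta|/\kappa$. Since $\kappa/4\le\kappa R/2\le\kappa$,
\begin{equation}\label{eq:amp}
b-\hat b\le\tau\ \text{ always},\qquad\hat b-b\le\tau\ \text{ if }b\ge\kappa.
\end{equation}
Given the past, $\E\tau\le4pr/\kappa$. By \eqref{eq:stream}, the values $\tau_i$ of the pairs $(\ba_i,y_i)$ satisfy $\frac1m\sum_i\tau_i\le4r/\kappa$.

The map $\Pi$ is a real-orthogonal projection that fixes $\bx$, $\bz$ and $\bv$. Also, when $d>0$, we have $\Re(\overline{\sgn(\ba^*\bz)}\,\ba^*\bh)\ge|\ba^*\bz|-b$. Writing $s=\mu pr/n$, the new error $\bh^+$ therefore satisfies
\begin{align}
\|\bh^+\|^2&\le\|\bh\|^2-\frac dn(|\ba^*\bz|-b)+\frac{d^2}{2n}+2s\,\bv^*\bh+2s^2\nonumber\\
&\le\|\bh\|^2-\frac d{2n}(|\ba^*\bz|-\hat b)_++\frac{r\tau}n+2s\,\bv^*\bh+2s^2.\label{eq:onestep}
\end{align}
The second line uses \eqref{eq:amp} and the definition of $d$. It holds for every measurement, inserted or not.

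\emph{Step 2: exponential drift,} in the manner of \cite{Haj}. Let
\[
X=\|\bh\|/r,\qquad U=\sqrt{1+X^2},\qquad\psi=(\mu\,\bv^*\bh/r+\mu^2)/U\le2\mu.
\]
Let $I$ be the event that $X\ge1$ and $|\ba^*\bz|-\hat b\ge\max\{r,\kappa\|\bh\|/2\}$. On $I$ we have $d=r$ and $U\le2X$. One step moves $\bh$ by at most $r$, so $U^+-U\le1$. By concavity of the square root and \eqref{eq:onestep},
\[
U^+-U\le\min\Big\{1,\ \frac{p\psi}n-\frac\kappa{16n}\mathbf 1_I+\frac\tau{2nrU}\Big\}.
\]
The function $u\mapsto e^{\min\{1,u\}}$ is $3$-Lipschitz. Hence, given the past,
\begin{equation}\label{eq:mgf}
\E e^{U^+-U}\le\exp\Big(\frac{p\psi}n-\frac{\kappa\,\PP(I)}{32n}\Big)+\frac{6p}{\kappa nU}.
\end{equation}

Suppose that $U\ge U_0$, so that $X\ge16/\kappa^3$. If $\bv^*\bh<-\kappa\|\bh\|$, then $\psi\le-\mu\kappa/2+\mu^2\le-\mu\kappa/4$.

If instead $\bv^*\bh\ge-\kappa\|\bh\|$, Lemma~\ref{lem:local} gives $\kappa m$ indices with $|\ba_i^*\bx|\ge\kappa$ and $|\ba_i^*\bz|-|\ba_i^*\bx|\ge\kappa\|\bh\|$. At most $8m/(\kappa^2X)\le\kappa m/2$ indices have $\tau_i>\kappa\|\bh\|/2$. By \eqref{eq:amp} the remaining ones give the event $I$, so $\PP(I)\ge p\kappa/2$. The exponent in \eqref{eq:mgf} is then at most $(2\mu-\kappa^2/64)p/n=-2\mu p/n$.

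In both cases the right side of \eqref{eq:mgf} is at most $1-\frac{\mu\kappa p}{8n}+\frac{6p}{\kappa nU_0}=1-\frac{c_2p}n$. For $U<U_0$ it is at most $1+7p/(\kappa n)$. So for every $\bh$,
\[
\E e^{U^+}\le\Big(1-\frac{c_2p}n\Big)e^U+C_1\frac{c_2p}n.
\]
From now on, let $X$ be the value at the start of an epoch and $X_l$ the value $l\le T$ steps later, with the same $r$. Iterating the last bound and using $X\le U\le X+1$ gives
\begin{equation}\label{eq:epoch}
\E\exp\big(X_l-(X-c_2pl/n)_+\big)\le C_2,
\end{equation}
conditionally on the past at the start of the epoch.

\emph{Step 3: one epoch.} Consider the potential
\[
W=r^2\max\Big\{1,\frac{X}{2\Lambda}\Big\}^3=\max\Big\{r^2,\frac{\|\bh\|^3}{(2\Lambda)^3r}\Big\}.
\]
Let $r'\in[r/2,2r]$ and $W'$ be the values at the start of the next epoch. Put $Z=X_T-(X-7\Lambda)_+$, so that $\E e^Z\le C_2$ by \eqref{eq:epoch}. Suppose first that $Z\le\Lambda$, that is, $X_T\le\max\{X-6\Lambda,\Lambda\}$.
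\begin{itemize}
\item If $\bz$ moved less than $6\Lambda r$, then $X_T>X-6\Lambda$, so $X_T\le\Lambda$. Thus $W'=r'^2\le W/4+r_{\min}^2$.
\item If $\bz$ moved at least $6\Lambda r$, then $X+X_T\ge6\Lambda$. This forces $X\ge5\Lambda$, so $X_T\le X$ and $W\ge8r^2$. Since $r'=2r$, we get $W'\le W/2$.
\end{itemize}
If $Z>\Lambda$, then $X_T\le X+Z$ gives $W'\le4(1+Z)^3W$. Moreover,
\[
\E\big[4(1+Z)^3\mathbf 1_{Z>\Lambda}\big]\le4C_2(1+\Lambda)^3e^{-\Lambda}\le\tfrac14.
\]
Altogether $\E W'\le\frac34W+r_{\min}^2$. Initially $X\le6\le2\Lambda$, so $W=r^2\le4+r_{\min}^2$. After $k$ epochs, therefore, $\E W_k\le4(3/4)^k+5r_{\min}^2$.

\emph{Step 4: all times.} Let $t=kT+l$ with $0\le l<T$. We have $r^2\le W_k$ and $r^2X^2\le4\Lambda^2W_k$, and \eqref{eq:epoch} gives $\E(X_l-X)_+^2\le2C_2$. Hence the mean squared error at this time is at most $(8\Lambda^2+4C_2)\E W_k$. Finally, $(3/4)^k\le\frac43(1-\frac1{4T})^t\le\frac43(1-\rho p/n)^t$ and $r_{\min}\le4\sigma/p$.
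\end{proof}

\begin{lemma}\label{lem:unif}
For every $\beta\in(0,1)$ there are $B=B(\beta)\ge1$ and $c_0,c_1>0$ such that, if $m\ge c_0n$, the following holds with probability at least $1-e^{-c_1m}$. For every $N$ and all $\bw_1,\dots,\bw_N,\bu\in\mathbb C^n$ of norm at most $2$ with
\[
\E\Big(\frac1N\sum_k|\ba^*\bw_k|^2-|\ba^*\bu|^2\Big)_+\ge3\beta,
\]
at least $\beta m/B$ indices $i$ satisfy $\frac1N\sum_k\min\{|\ba_i^*\bw_k|^2,B\}\ge|\ba_i^*\bu|^2+\beta$.
\end{lemma}

\begin{proof}
If $\F=\mathbb R$, then $|\ba^*\bw|^2=(\ba^T\Re\bw)^2+(\ba^T\Im\bw)^2$, so (A1) extends to complex vectors by Minkowski's inequality. Choose $B\ge1$ with $(2K)^qB^{1-q/2}\le\beta/2$. Then $\E(|\ba^*\bw|^2-B)_+\le\beta/2$ whenever $\|\bw\|\le2$.

Let $\mathcal H$ be the convex hull of the functions $\ba\mapsto\min\{|\ba^*\bw|^2,B\}$ with $\|\bw\|\le2$. The Rademacher complexity of a class is $\E\sup_f\frac1m\sum_is_if(\ba_i)$, where the $s_i$ are independent signs. It is subadditive and unchanged by taking convex hulls. Composition with an $\ell$-Lipschitz function multiplies it by at most $\ell$ \cite{BLM}.

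Since $\|\ba\|^2\le n$, the classes $\{\Re\ba^*\bw\}$ and $\{\Im\ba^*\bw\}$ have complexity at most $2\sqrt{n/m}$. The function $\phi(u)=\min\{u^2,B\}$ is $2\sqrt B$-Lipschitz, and $\min\{u^2+u'^2,B\}=\min\{\phi(u)+\phi(u'),B\}$. So $\mathcal H$ has complexity at most $8\sqrt{Bn/m}$, and the class $\{(f-g)_+:f,g\in\mathcal H\}$ has complexity at most $16\sqrt{Bn/m}$. Its members take values in $[0,B]$. By symmetrization and the bounded differences inequality \cite{BLM}, if $32\sqrt{Bn/m}\le\beta/4$, then with probability at least $1-e^{-m\beta^2/(8B^2)}$,
\[
\frac1m\sum_i(f-g)_+(\ba_i)\ge\E(f-g)_+-\beta/2\quad\text{for all }f,g\in\mathcal H.
\]

Take $f=\frac1N\sum_k\min\{|\ba^*\bw_k|^2,B\}$ and $g=\min\{|\ba^*\bu|^2,B\}$. By the hypothesis and the choice of $B$, we have $\E(f-g)_+\ge5\beta/2$. The empirical mean is thus at least $2\beta$, so $f-g\ge\beta$ for at least $\beta m/B$ indices. For these indices $g<B$, which means that $g=|\ba_i^*\bu|^2$.
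\end{proof}

\begin{lemma}\label{lem:local}
Every identifiable unit vector $\bx$ has $\E|\ba^*\bx|^2\ge c_\circ$. Moreover, there are $\kappa\in(0,1)$ and $c_0,c_1>0$ such that, if $m\ge c_0n$, the following holds with probability at least $1-e^{-c_1m}$. For all such $\bx$, all $\bv\in\F^n$ with $\|\bv-\bx\|\le\kappa$, and all nonzero $\bh\in\F^n$ for which $\bv^*\bh$ is real and at least $-\kappa\|\bh\|$, at least $\kappa m$ indices satisfy
\[
|\ba_i^*\bx|\ge\kappa\quad\text{and}\quad|\ba_i^*(\bx+\bh)|-|\ba_i^*\bx|\ge\kappa\|\bh\|.
\]
\end{lemma}

\begin{proof}
Let $\Psi(\bh)=\E(\Re\,\bx^*\ba\ba^*\bh)_+$. This function is positively homogeneous and $K^2$-Lipschitz. For a unit vector $\bh\perp\bx$, apply (A2) to $M=(\bx+u\bh)(\bx+u\bh)^*/(1+u^2)$, divide by $u$, and let $u\downarrow0$. Since $\|\bx\bh^*+\bh\bx^*\|=1$, we get $\Psi(\bh)\ge\alpha/2$. The Cauchy--Schwarz inequality then gives $\E|\ba^*\bx|^2\ge c_\circ$.

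Next let $\bh=u\bx+\bh_\perp$ with $u\ge0$ and $\bh_\perp\perp\bx$. Then
\[
\Psi(\bh)\ge\Psi(\bh_\perp)\ge\tfrac\alpha2\|\bh_\perp\|,\qquad uc_\circ\le\Psi(u\bx)\le\Psi(\bh)+K^2\|\bh_\perp\|.
\]
So $\Psi(\bh)\ge c_*\|\bh\|$ on this cone, for a constant $c_*\in(0,1)$.

For $\bh$ as in the lemma, put $\hat{\bh}=\bh/\|\bh\|$. The number $\bx^*\hat{\bh}$ is within $2\kappa$ of $[0,\infty)$, so $\hat{\bh}$ is within $2\kappa$ of the cone. For small $\kappa$, it follows that $\Psi(\hat{\bh})\ge c_*(1-2\kappa)-2\kappa K^2\ge3c_*/4$.

We have $|\ba^*(\bx+\hat{\bh})|^2-|\ba^*(\bx-\hat{\bh})|^2=4\Re\,\bx^*\ba\ba^*\hat{\bh}$. So Lemma~\ref{lem:unif} applies, with $c_*$ in place of $\beta$, to the single vector $\bx+\hat{\bh}$ and $\bu=\bx-\hat{\bh}$. Write $B_*=B(c_*)$, $b_i=|\ba_i^*\bx|$ and $u_i=\Re(\overline{\sgn(\ba_i^*\bx)}\,\ba_i^*\hat{\bh})$. At least $c_*m/B_*$ indices satisfy
\[
b_iu_i\ge c_*/4,\qquad|b_i-u_i|\le|\ba_i^*(\bx-\hat{\bh})|\le\sqrt{B_*}.
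\]
Choose $\kappa$ so small that also $\kappa\le c_*/B_*$ and $\kappa(\kappa+\sqrt{B_*})\le c_*/4$. Then $b_i\ge\kappa$ and $u_i\ge\kappa$ for these indices, and $|\ba_i^*(\bx+\bh)|\ge b_i+u_i\|\bh\|$.
\end{proof}

\begin{lemma}\label{lem:oja}
Fix $\varepsilon\in(0,1]$ and finitely many vectors $\bm b_t\in\mathbb C^n$ with $\|\bm b_t\|^2\le n$ and weights $\lambda_t\in[0,1]$. Put $H_t=-\frac{\varepsilon\lambda_t}{2n}\bm b_t\bm b_t^*$. Draw $\bw^{(1)}$ and $\xi$ as for a level of a cascade, and let $\bw^{(t+1)}$ be the normalization of $e^{(1+j\xi)H_t}\bw^{(t)}$. Then for every unit vector $\bx$,
\[
\E\sum_t\lambda_t|\bm b_t^*\bw^{(t)}|^2\le(1+\varepsilon)\sum_t\lambda_t|\bm b_t^*\bx|^2+\frac{2n(1+\log n)}{\varepsilon}.
\]
\end{lemma}

\begin{proof}
Let $P$ be the ordered product of the matrices $e^{(1+j\xi)H_t}$. We have $1-e^{-u}\ge u/(1+\varepsilon)$ for $0\le u\le\varepsilon$. So for a unit vector $\bw$,
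\[
\|e^{(1+j\xi)H_t}\bw\|^2=\bw^*e^{2H_t}\bw\le1-\frac{\varepsilon\lambda_t|\bm b_t^*\bw|^2}{(1+\varepsilon)n}.
\]
Taking logarithms and summing over $t$,
\begin{equation}\label{eq:upper}
\log\|P\bw^{(1)}\|^2\le-\frac{\varepsilon}{(1+\varepsilon)n}\sum_t\lambda_t|\bm b_t^*\bw^{(t)}|^2.
\end{equation}

For a fixed unit vector $\bu$, the variable $|\bu^*\bw^{(1)}|^2$ has the law $\mathrm{Beta}(1,n-1)$, so its expected logarithm is $-\sum_{l<n}1/l\ge-(1+\log n)$. Expanding in the right singular vectors of $P$ and using concavity of the logarithm gives
\[
\E\log\|P\bw^{(1)}\|^2\ge\E\log\|P\|_F^2-(1+\log n).
\]
For any Hermitian matrices $H_t$ and $\xi$ with density $\frac\pi2(1+\cosh\pi\xi)^{-1}$, Corollary~3.3 of \cite{SBT}, applied to the Frobenius norm, states that
\[
\log\Big\|\exp\Big(\sum_tH_t\Big)\Big\|_F\le\E\log\Big\|\prod_te^{(1+j\xi)H_t}\Big\|_F.
\]
The left side is at least $\bx^*(\sum_tH_t)\bx$. Hence
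\[
\E\log\|P\bw^{(1)}\|^2\ge-\frac\varepsilon n\sum_t\lambda_t|\bm b_t^*\bx|^2-(1+\log n).
\]
Comparing this with \eqref{eq:upper} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:2}}

Proposition~\ref{prop:init} used the noise only through $|\eta_t|\le\varepsilon$, and Proposition~\ref{prop:refine} only through $\E[|\eta_t|\mid\mathcal F_{t-1}]\le\sigma$. Combining them as in the proof of Theorem~\ref{thm:1} gives, for $\|\bx\|=1$ and $t\ge t_0$,
\[
\E\big[\dist^2(\bz^{(t)},\bx)\mid\mathcal S\big]\le\Big(1-\frac{\rho p}n\Big)^{t-t_0}+C_3\frac{\sigma^2}{p^2}.
\]
For a general signal, apply this to $\bx/\|\bx\|$ with noise bound $\sigma/\|\bx\|^2$, and multiply by $\|\bx\|^2$.\qed

\end{document}
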